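# A SHARP CONDITION FOR CONSISTENCY OF PROJECTED k-NEAREST NEIGHBOR REGRESSION WITH UNBOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ take values in a separable Hilbert space and let $Y$ be a real response. We consider $k$-nearest neighbor regression on the first $d$ coefficients of $X$, trained on $\ell$ observations, with $d\le D$ and $k\ge\kappa$ selected on $m$ further observations. Assuming $D\to\infty$, $\kappa/\ell\to0$ and $\ln(\ell D)/m\to0$, we prove that this estimator is consistent for every distribution with $\mathbb EY^2<\infty$ if and only if $\kappa$ is at least of order $(\ell/m)\ln D$. A penalty on the dimension cannot replace this lower limit on $k$: for every admissible penalty and split, the penalized estimator of Laloë, which is consistent for bounded responses, has unbounded risk under some distribution with $\mathbb EY^2<\infty$. The positive results follow from an oracle inequality that requires only a second moment.

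## 1 Introduction

Nearest neighbor averaging owes much of its standing to a theorem of Stone [12]: in $\mathbb R^d$, it estimates the regression function consistently as soon as the response is square integrable. Almost sure convergence was later obtained by Devroye, Györfi, Krzyżak, and Lugosi [5]. When the observations are curves or images (see Ramsay and Silverman [11]), the theorem fails even for binary responses, as Cérou and Guyader [4] have shown. Biau, Bunea, and Wegkamp [2] restored consistency in classification by keeping $d$ coefficients of each observation and choosing $d$ and $k$ on a validation sample, with a penalty on $d$. Fromont and Tuleau [6] studied lighter penalties, and Laloë [9] carried the method over to regression. His theorem needs bounded residuals, so it does not reach the generality of Stone's.

This gap is not merely technical. Györfi, Pestov, Walk, and Weiss [8] have recently shown that unbounded responses are an obstacle of their own for the ordinary nearest neighbor estimator in metric spaces. One may turn to other estimators, by clipping the predictions (see Györfi, Kohler, Krzyżak, and Walk [7]) or by using the general learners of Blanchard and Jaillet [3]. To our knowledge, it has remained open whether Stone's theorem holds for the projected nearest neighbor average itself.

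In this paper we answer that question. Let $\ell$ and $m$ be the sizes of the training and validation samples, and let the search run over $d\le D$ and $k\ge\kappa$, where $D\to\infty$, $\kappa/\ell\to0$ and $\ln(\ell D)/m\to0$. Our main result is that Stone's theorem holds exactly when
$$\kappa\ \ge\ c\,\frac{\ell}{m}\,\ln D\qquad\text{for some }c>0 .$$
With a balanced split, the number of neighbors must therefore be at least logarithmic in the number of dimensions tried. We also find the exact condition under $p>2$ moments, provided $D\ge(\ln\ell)^2$. Finally, we show that for nondecreasing penalties the theorem of [9] never extends to all square integrable responses. With a balanced split and the penalty $\ln d/\sqrt m$, for instance, that estimator converges in probability for all responses with $p$ moments if and only if $p\ge4$.

Section 2.1 fixes the notation. Section 2.2 contains the oracle inequality and the main theorem, and Section 2.3 treats the penalized estimator. All proofs are in Section 3.

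## 2 Universally consistent functional regression

### 2.1 Notation

Let $\mathcal H$ be an infinite dimensional separable Hilbert space with a complete orthonormal system $(\phi_j)_{j\ge1}$, and let $x^{(d)}$ be the projection of $x$ on the span of $\phi_1,\dots,\phi_d$. The pair $(X,Y)$ has distribution $\rho$ on $\mathcal H\times\mathbb R$. We write $f_\rho(X)=\mathbb E[Y|X]$, $f_{\rho,d}(X^{(d)})=\mathbb E[Y|X^{(d)}]$, and $\|g\|_\rho^2=\int g^2d\rho$. For $p\ge2$, $\mathcal P_p$ is the class of all $\rho$ with $\mathbb E|Y|^p<\infty$, and
$$\tau_p(M)=\big(\mathbb E(|Y|-M)_+^p\big)^{1/p}.$$

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The first $\ell$ form the training sample and the last $m=n-\ell$ the validation sample. The empirical norm and inner product on the validation sample are $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$. As in [9], all asymptotic statements assume
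$$\ell\to\infty,\qquad \frac{\ln\ell}{m}\to0. \tag{1}$$
The letters $c,C$ denote absolute constants, and $C_p$ a constant depending only on $p$.

### 2.2 Selecting the dimension and the number of neighbors

Order the training sample by increasing distance from $X_i^{(d)}$ to $x^{(d)}$, breaking ties by the index. If $Y_{(1)}(x),\dots,Y_{(\ell)}(x)$ are the reordered responses, set
$$f_{k,d}(x)=\frac1k\sum_{i=1}^kY_{(i)}(x),\qquad \hat L(k,d)=\|Y-f_{k,d}(X)\|_m^2 .$$
Given a set $\mathcal A$ of pairs and a penalty $\mathrm{pen}(d)\ge0$, take any measurable choice of
$$(\hat d,\hat k)\in\underset{(d,k)\in\mathcal A}{\arg\min}\big[\hat L(k,d)+\mathrm{pen}(d)\big],\qquad \hat f_n=f_{\hat k,\hat d}. \tag{2}$$

**Proposition 2.1** *Let $p\ge2$, $\rho\in\mathcal P_p$, $\emptyset\ne\mathcal A\subset\{1,\dots,D\}\times\{1,\dots,\ell\}$, and*
$$\Lambda_p=\max_{(d,k)\in\mathcal A}\Big(\frac\ell k\Big)^{2/p}\frac{\ln(2d)}m .$$
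*For all $M>0$ and $0<\gamma\le1$,*
$$\mathbb E\|\hat f_n-f_\rho\|_\rho^2\le(1+\gamma)\min_{(d,k)\in\mathcal A}\Big[\mathbb E\|f_{k,d}-f_\rho\|_\rho^2+\mathrm{pen}(d)\Big]+\frac{C_p}{\gamma^2}\Big[\frac{M^2\ln(2\ell D)}m+(1+\Lambda_p)\,\tau_p(M)^2\Big]. \tag{3}$$

The estimator does not use $M$, so the remainder adapts to the tails of $Y$. If $\Lambda_2$ is bounded, the remainder is of order $\ln(2\ell D)/m$ for bounded responses, and of order at most $(\ln(2\ell D)/m)^{1-2/q}$ under $q>2$ moments. The proof uses only that the ordering is determined by $x$, $d$ and the training sample. Hence (3) also holds for empirical principal components of the training sample, or for any other list of semi-metrics.

**Theorem 2.1** *Let $p\ge2$, $\mathcal A=\{1,\dots,D\}\times\{\kappa,\dots,\ell\}$ and $\mathrm{pen}=0$. Assume* (1) *and*
$$D\to\infty,\qquad \frac{\ln D}m\to0,\qquad\frac\kappa\ell\to0 .$$
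*If $p>2$, assume also that $D\ge(\ln\ell)^2$ for large $n$. The following are equivalent:*

*(i) $\mathbb E\|\hat f_n-f_\rho\|_\rho^2\to0$ for every $\rho\in\mathcal P_p$;*

*(ii) $\|\hat f_n-f_\rho\|_\rho\to0$ in probability for every $\rho\in\mathcal P_p$;*

*(iii) the sequence $(\ell/\kappa)^{2/p}\,(\ln D)/m$ is bounded.*

*If (iii) fails, the error tends to infinity in probability along a subsequence, for some $\rho\in\mathcal P_p$ under which $X$ has compact support and $Y=f_\rho(X)$.*

*If $\liminf m/n>0$ and $\liminf\kappa/\ln(nD)>0$, then $\|\hat f_n-f_\rho\|_\rho\to0$ almost surely for every $\rho\in\mathcal P_2$.*

Condition (iii) has a simple reading. Under $p$ moments, the square of an average of $\kappa$ responses can be almost as large as $(\ell/\kappa)^{2/p}$. Among $D$ candidates, one may be wrong on a set of mass $(\ln D)/m$ that the validation sample misses. The product is the error that validation cannot see.

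The extra assumption for $p>2$ is needed only for the necessity of (iii). We do not claim that the conditions for almost sure convergence are necessary.

### 2.3 Penalizing the dimension

The estimator of Laloë [9] is (2) with all pairs $d\ge1$, $1\le k\le\ell$, and $\mathrm{pen}(d)=\lambda_d/\sqrt m$. We call $(\lambda_d)$ admissible if it is nonnegative, nondecreasing, and $\lambda_d^2/\ln d\to\infty$. For such monotone sequences, the last property is equivalent to his condition $\sum_de^{-2(\lambda_d/M)^2}<\infty$ holding for every $M$. Put $D_\lambda(x)=\max\{d:\lambda_d\le x\}$, with $\max\emptyset=1$.

**Theorem 2.2** *Assume* (1)*, let $(\lambda_d)$ be admissible, and let $\hat f_n$ be the penalized estimator.*

*(a) There is $\rho\in\mathcal P_2$ such that $\limsup_n\mathbb E\|\hat f_n-f_\rho\|_\rho^2=\infty$.*

*(b) Let $p\ge2$. If $p>2$, assume that for each $\varepsilon>0$ we have $D_\lambda(\varepsilon\sqrt m)\ge(\ln\ell)^2$ for large $n$. Then $\|\hat f_n-f_\rho\|_\rho\to0$ in probability for every $\rho\in\mathcal P_p$ if and only if*
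$$\ell^{2/p}\ln D_\lambda(\varepsilon\sqrt m)=O(m)\quad\text{for some }\varepsilon>0. \tag{4}$$

Thus, if $m=O(\ell)$, no admissible penalty gives even convergence in probability on all of $\mathcal P_2$. If $\ell$ and $m$ have the same order and $\lambda_d=(\ln d)^b$ with $b>1/2$, then (4) reads $p\ge4b/(2b-1)$. In practice the remedy is simple: take $D$ as in Theorem 2.1, drop the penalty, and start the search at $k=\lceil(\ell/m)\ln D\rceil$. This requires no knowledge of the scale or the tails of $Y$.

## 3 Proofs

A union bound over $k$ would lose a logarithm in $\Lambda_p$. We avoid it by localized chaining, a standard device (see Bartlett, Bousquet, and Mendelson [1]).

**Lemma 3.1** *Let $I\subset[0,1]$ be finite and let $(g_t)_{t\in I}$ be fixed functions with $|g_t|\le B$ and $|g_t-g_{t'}|\le B|t-t'|^{1/2}$. For $z>0$ and $0<\gamma\le1$, with probability at least $1-e^{-z}$,*
$$\|g_t\|_\rho^2\le(1+\gamma)\|g_t\|_m^2+\frac{CB^2(1+z)}{\gamma^2m}\qquad\text{for all }t\in I .$$

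**Proof of Lemma 3.1** Fix $r>0$ and let $I_r=\{t:r<\|g_t\|_\rho\le2r\}$. Take nested partitions of $[0,1]$ into $4^j$ equal intervals, $j\ge0$. Choose a point of $I_r$ in each interval that meets $I_r$, and let $\pi_jt$ be the point chosen in the interval containing $t$. For $t\in I_r$, the function $g_t^2$ is the finite sum of
$$\Delta_0=g_{\pi_0t}^2,\qquad\Delta_j=g_{\pi_jt}^2-g_{\pi_{j-1}t}^2\quad(j\ge1).$$
At most $4^j$ functions $\Delta_j$ occur. They satisfy $|\Delta_j|\le4\cdot2^{-j}B^2$ and $\|\Delta_j\|_\rho\le8\cdot2^{-j}Br$. By Bernstein's inequality, outside an event of probability at most
$$\sum_{j\ge0}4^j\exp\big(-c\,2^{j/2}\gamma^2mr^2/B^2\big), \tag{5}$$
the mean of every $\Delta_j$ exceeds its empirical mean by at most $\gamma2^{-j/2}r^2/8$. Summing over $j$ gives $\|g_t\|_m^2\ge(1-\gamma/2)\|g_t\|_\rho^2$, hence $\|g_t\|_\rho^2\le(1+\gamma)\|g_t\|_m^2$ on $I_r$.

Apply this to $r=2^ir_0$, $i\ge0$, where $r_0^2=CB^2(1+z)/(\gamma^2m)$. For $C$ large, the probabilities (5) add up to at most $e^{-z}$. Functions with $\|g_t\|_\rho\le r_0$ satisfy the bound trivially. $\square$

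**Proof of Proposition 2.1** We work conditionally on the training sample. Let $\bar Y$ be $Y$ clipped to $[-M,M]$, let $\bar f(X)=\mathbb E[\bar Y|X]$, and put $r_{k,d}=f_{k,d}-\bar f$. Fix $(d_*,k_*)\in\mathcal A$, and write $r_*$ and $\hat r$ for the functions attached to this pair and to the selected one.

We first bound $\|\hat r\|_m$. For $z>0$ let
$$\delta=\|Y-\bar Y\|_m+M\sqrt{2(z+\ln(\ell D))/m}.$$
Apply Hoeffding's inequality to $\bar Y-\bar f$ given the validation covariates, and the Cauchy–Schwarz inequality to $Y-\bar Y$. With probability at least $1-e^{-z}$,
$$\langle Y-\bar f,\,r_{k,d}-r_*\rangle_m\le\delta\,(\|r_{k,d}\|_m+\|r_*\|_m)\qquad\text{for all }d\le D,\ k\le\ell .$$
On this event, expanding the squares in (2) gives
$$(\|\hat r\|_m-\delta)^2+\mathrm{pen}(\hat d)\le(\|r_*\|_m+\delta)^2+\mathrm{pen}(d_*). \tag{6}$$
In particular $\|\hat r\|_m\le2\delta+(\|r_*\|_m^2+\mathrm{pen}(d_*))^{1/2}$.

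We now pass to $\|\hat r\|_\rho$. Let $S=\sum_{i\le\ell}|Y_i-\bar Y_i|^p$. By Hölder's inequality, a sum of $j$ training responses has absolute value at most $jM+j^{1-1/p}S^{1/p}$. Let $K\le k\le k'\le\min(2K,\ell)$ and $B=2(M+(S/K)^{1/p})$. Then $|f_{k,d}|\le B/2$ and $|r_{k,d}|\le B$. Since $1-1/p\ge1/2$,
$$|r_{k',d}-r_{k,d}|\le\frac1{k'}\Big|\sum_{i=k+1}^{k'}Y_{(i)}\Big|+\frac{k'-k}{k'}|f_{k,d}|\le B\Big(\frac{k'-k}K\Big)^{1/2}.$$
So Lemma 3.1 applies to this range of $k$, with $t=k/K-1$.

For each $d$ occurring in $\mathcal A$, let $\kappa_d$ be the smallest $k$ with $(d,k)\in\mathcal A$. Use the lemma for each $K=2^i\kappa_d\le\ell$, with $z+2\ln(2d)+i+1$ in place of $z$. The exceptional probabilities add up to less than $e^{-z}$. Moreover $i\le\log_2\ell$ and $(i+2)4^{-i/p}\le C_p$. Together with (6), this shows that with probability at least $1-2e^{-z}$,
$$\begin{aligned}\|\hat r\|_\rho^2\le{}&(1+\gamma)^2\big(\|r_*\|_m^2+\mathrm{pen}(d_*)\big)\\&+\frac{C_p}{\gamma^2}\Big[\|Y-\bar Y\|_m^2+M^2\,\frac{z+\ln(2\ell D)}m+\Big(\frac S\ell\Big)^{2/p}\max_{\mathcal A}\Big(\frac\ell k\Big)^{2/p}\frac{z+\ln(2d)}m\Big].\end{aligned} \tag{7}$$

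The maximum is at most $(1+2z)\Lambda_p$. Integrate in $z$, and then over the training sample. We have $\mathbb E\|r_*\|_m^2=\mathbb E\|r_*\|_\rho^2$, and each of $\mathbb E\|Y-\bar Y\|_m^2$, $\mathbb E(S/\ell)^{2/p}$ and $\|\bar f-f_\rho\|_\rho^2$ is at most $\tau_p(M)^2$. Replace $\bar f$ by $f_\rho$ on both sides, using $(u+v)^2\le(1+\gamma)u^2+2v^2/\gamma$. This gives (3) with $(1+\gamma)^4\le1+15\gamma$ as the leading factor, and it remains to rescale $\gamma$. $\square$

The next lemma provides a good candidate. Its first step is the martingale argument of [2] and [9].

**Lemma 3.2** *Let $\rho\in\mathcal P_2$ and $\eta>0$. There are $d_*\ge1$ and $\theta\in(0,1)$ such that, with $k_*=\lceil\theta\ell\rceil$, the error $\|f_{k_*,d_*}-f_\rho\|_\rho^2$ converges almost surely and in mean to a constant smaller than $\eta$.*

**Proof of Lemma 3.2** By martingale convergence, $f_{\rho,d}(X^{(d)})\to f_\rho(X)$ in $L^2$. Fix $d=d_*$ for which the squared distance is below $\eta/4$, and let $\mu$ be the law of $X^{(d)}$.

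For $x\in\mathbb R^d$, let $F$ be the smallest closed ball centered at $x$ with $\mu(F)\ge\theta$, and let $U$ be the open ball of the same radius. Choose $\alpha\in[0,1]$ with $(1-\alpha)\mu(U)+\alpha\mu(F)=\theta$, and put
$$A_\theta(x)=\frac1\theta\Big[(1-\alpha)\int_Uf_{\rho,d}\,d\mu+\alpha\int_Ff_{\rho,d}\,d\mu\Big].$$
For any finite Borel measure on $\mathbb R^d$, the averages of an $L^2$ function over shrinking centered balls converge to it almost everywhere, and its centered maximal function is in $L^2$ (Mattila [10], Chapter 2). Since $A_\theta$ is a convex combination of such averages, $A_\theta\to f_{\rho,d}$ in $L^2(\mu)$ as $\theta\to0$. Fix $\theta$ for which the squared distance is below $\eta/4$.

The training points in $U$, together with those in $F\setminus U$ of index at most $\alpha\ell$, form an initial segment of the ordering at $x$. Almost surely, this segment has $\theta\ell+o(\ell)$ points, and its responses add up to $\theta\ell A_\theta(x)+o(\ell)$. By Cauchy–Schwarz, any $o(\ell)$ training responses add up to $o(\ell)$. Hence $f_{k_*,d}(x)\to A_\theta(x)$ almost surely.

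Finally, $\sup_xf_{k_*,d}(x)^2\le(\theta\ell)^{-1}\sum_{i\le\ell}Y_i^2$, and the right side is almost surely bounded and uniformly integrable. Fubini's theorem and dominated convergence complete the proof. $\square$

**Construction of the counterexamples** We use the familiar fact that in high dimension a light "hub" can be the nearest neighbor of a much heavier set; compare [8]. The additional task here is to force the validation sample to select a projection in which this happens.

Our distributions are purely atomic, with $Y=f_\rho(X)\ge0$. They are built in stages $s=4,5,\dots$. Stage $s$ fixes a sample size $n_s>n_{s-1}$, where $n_3=1$. It adds a finite set $\mathcal C_s$ of atoms, of total mass at most $3w$, where $w=8^{-s}/n_{s-1}$. The mass left over, which exceeds $1/2$, is put at the origin with response $0$.

We describe $\mathcal C_s$ up to a dilation and a translation along $\phi_1$, which place it in the ball of center $2^{-s}\phi_1$ and radius $2^{-s}/10$. The support of $X$ is then compact. In every projection, a point of $\mathcal C_s$ is closer to all of $\mathcal C_s$ than to any other atom.

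Fix $s$, and let $d_0\ge2$ be such that the earlier stages use only the first $d_0$ coordinates. The parameters of the stage, which may depend on $n=n_s$, are positive integers $\kappa,N,Q$ and $G\ge2$, and numbers $0<\beta\le1/2$, $0<a_0\le w$ and $y>0$.

Let $q=\lceil64\ln G\rceil$ and choose unit vectors $v_1,\dots,v_G\in\mathbb R^q$ with pairwise inner products at most $1/4$. They exist because a pair of random normalized sign vectors violates this bound with probability at most $e^{-q/32}\le G^{-2}$. Put $d_j=d_0+j(q+1)$ for $j\le N$, and $d_{N+1}=\infty$. Block $j$ consists of coordinates $d_{j-1}+1,\dots,d_j$. The set $\mathcal C_s$ has two parts, and all coordinates not mentioned are zero.

*The star.* It consists of ordinary points, of total mass $w$ and response $0$, and hub points, of total mass $a_0$ and response $y$. For both kinds the first coordinate, called the address, is uniform on $\{1/Q,2/Q,\dots,1\}$. An ordinary point also carries labels $\xi_1,\dots,\xi_N$, independent of each other and of the address. Each label equals $0$ with probability $1-\beta$ and each $g\in\{1,\dots,G\}$ with probability $\beta/G$. We set $\xi_{N+1}=0$. The coordinates in block $j$ are
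$$10^j(0,1)\ \text{ for a hub point},\qquad10^j(v_g,1)\ \text{ if }\xi_j=g\ge1,\qquad(0,0)\ \text{ if }\xi_j=0 .$$
The sets $\{\xi_j=g\}$, $g\ge1$, are the groups of block $j$. Each has mass $u=w\beta/G$.

*The twins.* Let $a=s\kappa/\ell$ and $T=\lfloor w/(2a)\rfloor$. For each site $i\le T$ and each $t\in\{0,1\}$ there is an atom of mass $a$ and response $t$. Its first coordinate is $R+3^{-i}$, and its coordinate $d_1$ is $3^{-i}+(1+t)h$. Here $R$ is so large that the gap between the twins and the star along $\phi_1$ exceeds both diameters. The small offset $h\in(0,1)$ is fixed last.

Three geometric facts will be used.

**(G1)** Let $1\le j\le N$ and $d_j\le d<d_{j+1}$, and let $x$ be ordinary with $\xi_j=g\ge1$ and $\xi_{j+1}=0$. In dimension $d$, the hub points are strictly closer to $x$ than every other atom outside the group $\{\xi_j=g\}$.

**(G2)** In dimension $d_j$, an ordinary point with $\xi_j=0$ is strictly closer to every other such point than to any hub point.

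**(G3)** Suppose the training sample avoids the later stages. Then $f_{k,d}$ takes the same value at the two twins of a site if $d<d_1$, or if the site holds at most $k$ training points.

For (G1) and (G2), measure squared distances in units of $100^j$. The coordinates before block $j$ contribute less than $1/10$. Block $j$ contributes $1$ between a hub point and an ordinary point, and at least $3/2$ between ordinary points with different labels $\xi_j$. In (G1), both $x$ and the hub points vanish on the visible part of block $j+1$. Both facts follow.

For (G3), the twins have the same projection when $d<d_1$. Let $d\ge d_1$. For small $h$, both twins of site $i$ rank their own site first, and they rank the remaining atoms identically, ties included, for the following reasons.

- Other sites are ordered by the distinct numbers $|3^{-i'}-3^{-i}|$, and they precede all atoms that are not twins.
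- The two twins of a site $i'$ are ordered by the sign of $3^{-i'}-3^{-i}$.
- For two atoms that are not twins, the difference of squared distances is an affine function of $(1+t)h$. For small $h$, its sign does not depend on $t$.

Only finitely many comparisons are involved, so one $h$ suits them all.

**Lemma 3.3** *Fix $s$ and the earlier stages. Suppose that, as $n=n_s$ tends to infinity along some sequence,*
$$\kappa/\ell\to0,\qquad Ne^{-4\beta wm}\to\infty,\qquad\ln(\ell d_N)\le10^{-4}w^2m\ \text{ eventually}. \tag{8}$$
*Then $aT\ge w/4$ for large $n$. Whatever the later stages are, the following hold together with probability at least $1-33e^{-s/16}-o(1)$.*

*(P1) The sample avoids the later stages. The origin and every atom of the earlier stages hold at least $\kappa$ training points.*

*(P2) For some block $j_*$, all ordinary validation points and at least $\kappa$ ordinary training points have $\xi_{j_*}=0$.*

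*(P3) For all $d\ge d_1$, the twins contribute at most $aT/16$ to $\hat L(\kappa,d)$.*

*(P4) $\hat L(k,d)\ge3aT/16$ whenever $d<d_1$ or $k\ge8a\ell$.*

*The same bound holds conditionally on one prescribed training point being a hub point.*

**Proof of Lemma 3.3** The estimates below remain valid with $\ell-1$ random training points, which covers the conditional statement. Since $a\to0$, we have $aT\ge w/4$ eventually. The later stages are met with probability at most $8^{-s}$. The rest of (P1) follows from $\kappa/\ell\to0$.

With probability tending to one, there are at most $2wm$ ordinary validation points. Given their number, the blocks behave independently, and in each block all their labels vanish with probability at least $(1-\beta)^{2wm}\ge e^{-4\beta wm}$. By (8), such a block exists with probability tending to one. The first such block is independent of the training sample, and $w(1-\beta)\ell/\kappa\to\infty$. This gives (P2).

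With probability tending to one, the number $W$ of training points among the twins satisfies $\kappa\le W\le4aT\ell$. Then, for $d\ge d_1$, the estimate $f_{\kappa,d}$ is exact at each twin holding at least $\kappa$ training points, and errs by at most $1$ at the other twins. By Chernoff's bound, a given twin holds fewer than $\kappa$ points with probability at most $e^{-s/16}$. The fraction of validation points falling on such twins therefore has mean at most $2aTe^{-s/16}$. By Markov's inequality, it exceeds $aT/16$ with probability at most $32e^{-s/16}$. This gives (P3).

Since $W\le4aT\ell$, at least $T/2$ sites hold at most $8a\ell$ training points. So for each pair in (P4), by (G3), the two predictions coincide on at least $T/2$ sites. Each such site contributes at least $a/2$ to $\int\min\{(Y-f_{k,d})^2,1\}\,d\rho$, and this integral is at least $aT/4$. By Hoeffding's inequality, the probability that its empirical version is smaller by more than $w/64\le aT/16$, for some $k\le\ell$ and $d\le d_N$, is at most
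$$\ell d_N\exp(-mw^2/2048)\to0 .$$
On (P1), every $d>d_N$ has the same validation errors as $d_N$. This gives (P4). $\square$

**Lemma 3.4** *Let $p\ge2$. Suppose that along a sequence of sample sizes we are given integers $D$ and $1\le\kappa\le\ell$, and numbers $\varepsilon\ge0$, with*
$$\varepsilon\to0,\qquad D\to\infty,\qquad\frac{\ln D}m\to0,\qquad\Big(\frac\ell\kappa\Big)^{2/p}\frac{\ln D}m\to\infty,$$
*and with $D\ge(\ln\ell)^2$ if $p>2$. Then there is $\rho\in\mathcal P_p$, of the form above, such that every selection rule satisfying*
$$\hat k\ge\kappa,\qquad\hat L(\hat k,\hat d)\le\min_{d\le D}\hat L(\kappa,d)+\varepsilon \tag{9}$$
*has $\|f_{\hat k,\hat d}-f_\rho\|_\rho\to\infty$ in probability along a subsequence.*

**Proof of Lemma 3.4** The hypotheses imply $\kappa/\ell\to0$. At stage $s$, put $J=\lfloor(\ln D)/4\rfloor$, $\nu=\lceil\ell/(\kappa m)\rceil$ and
$$N=2^J,\qquad Q=1,\qquad u=\frac1{200m\nu},\qquad a_0=a,\qquad y=(2^{-s}/a)^{1/p}.$$
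Take $G=J$ if $p=2$ and $G=J\nu$ if $p>2$, and set $\beta=Gu/w$. Then $\mathbb E|Y|^p\le1+\sum_s2^{-s}$.

In both cases $N\le D^{1/5}$ and $q=O(\sqrt D)$, so $d_N\le D$ for large $n$. Also $\beta wm\le J/200$. Hence $\beta\to0$ and (8) holds.

We need two more events. First, the hub holds at least $a\ell/2\ge\kappa$ training points, with probability at least $1-e^{-s/8}$.

Second, call a group crowded if it holds more than $\kappa/2$ training points. The product of the counts of $i$ distinct groups of one block has mean at most $(\ell u)^i\le(\kappa/200)^i$. These groups are therefore all crowded with probability at most $100^{-i}$. It follows that every block has at least $G/2$ uncrowded groups, except with probability at most $N2^G10^{-G}\le(2/5)^G\to0$.

Suppose these two events and (P1)–(P4) occur. By (P1), (P2), (G2) and the count at the hub, $f_{\kappa,d_{j_*}}$ is exact at every validation point outside the twins. Thus $\hat L(\kappa,d_{j_*})\le aT/16$. Once $\varepsilon<w/32$, (9) and (P4) force
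$$\hat d\ge d_1,\qquad\kappa\le\hat k<8a\ell .$$

Let $j$ satisfy $d_j\le\hat d<d_{j+1}$. Let $x$ belong to an uncrowded group of block $j$ and have $\xi_{j+1}=0$. By (G1), its $\hat k$ neighbors include at least $\min(a\ell/2,\ \hat k-\kappa/2)\ge\hat k/16$ hub points. The prediction at $x$ is thus at least $y/16$, while $f_\rho(x)=0$. These points have mass at least $Gu/4$, so
$$\|f_{\hat k,\hat d}-f_\rho\|_\rho^2\ge\frac{y^2Gu}{1024}=\frac{(s2^s)^{-2/p}}{1024}\Big(\frac\ell\kappa\Big)^{2/p}Gu .$$

If $p>2$, then $Gu=J/(200m)$. If $p=2$, then $(\ell/\kappa)Gu\ge(J/400)\min\{1,\ell/(\kappa m)\}$. In both cases the lower bound tends to infinity with $n$. Choose $n_s$ so large that it exceeds $s$ and the $o(1)$ terms add up to less than $1/s$. The squared error at $n_s$ then exceeds $s$ with probability tending to one. $\square$

We can now prove the two theorems.

**Proof of Theorem 2.1** Assume (iii), so that $\Lambda_p$ is bounded. The pair of Lemma 3.2 belongs to $\mathcal A$ for large $n$. Proposition 2.1 with $\gamma=1$ gives
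$$\limsup_n\mathbb E\|\hat f_n-f_\rho\|_\rho^2\le2\eta+C_p\big(1+\sup_n\Lambda_p\big)\tau_p(M)^2 .$$
Letting $\eta\to0$ and $M\to\infty$ proves (i). Clearly (i) implies (ii). If (iii) fails, Lemma 3.4 applies with $\varepsilon=0$. It contradicts (ii) and provides the announced distribution.

For almost sure convergence, use (7) with $p=2$, $\gamma=1$, $z=2\ln n$ and the pair of Lemma 3.2. By the Borel–Cantelli lemma, almost surely (7) holds for all large $n$. Under the stated conditions, $n/m$ and the maximum in (7) are bounded by a constant $A\ge1$. By the strong law of large numbers, $S/\ell\to\tau_2(M)^2$ and $\limsup\|Y-\bar Y\|_m^2\le A\tau_2(M)^2$.

Hoeffding's inequality, given the training sample, and the Borel–Cantelli lemma show that eventually
$$\|r_*\|_m^2\le\|r_*\|_\rho^2+\sup_xr_*(x)^2\sqrt{(\ln n)/m}.$$
The supremum is almost surely bounded, as seen in the proof of Lemma 3.2. Hence $\limsup\|\hat f_n-f_\rho\|_\rho^2\le C(\eta+A\tau_2(M)^2)$ almost surely. Let $\eta\to0$ and $M\to\infty$ along sequences. $\square$

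**Proof of Theorem 2.2 (a)** This time the hub is very rare, and its response is so large that it overrides the penalty. At stage $s$ take
$$\kappa=1,\qquad\beta=(w/200)^2,\qquad N=\lceil e^{3\beta m}\rceil,\qquad G=2\ell,$$
and an even integer $Q\ge1536\,s^32^s/(w\beta)$ that does not depend on $n$. By (1), condition (8) holds.

Let $y_0\ge1$ bound the responses of the earlier stages. Put $a_0=2^{-s}/y^2$, with $y>\ell y_0$ so large that $a_0\le\min(w,n^{-2})$ and
$$\frac{(y/\ell-y_0)^2}m>1+\frac{\lambda_{d_N}}{\sqrt m}. \tag{10}$$
Then $\mathbb EY^2<\infty$. For $n$ large we have $\ell\ge Q/2$. For $t\le Q/2$, let $E_t$ be the event that (P1)–(P4) hold and that

- $X_t$ is the only hub point in the whole sample;
- no earlier observation in the star has the address of $X_t$;
- some ordinary validation point has this address and has $\xi_1=0$.

Given that $X_t$ is a hub point, the second condition has probability at least $1/2$, and the first and third have probability tending to one with $n$. By Lemma 3.3, we may choose the $n_s$ so that $\mathbb P(E_t)\ge a_0/3$ for all $t\le Q/2$ and all large $s$. The events $E_t$ are disjoint.

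Suppose $E_t$ occurs. As before, $\hat L(1,d_{j_*})\le aT/16\le1$, so $\hat L(\hat k,\hat d)\le1+\lambda_{d_N}/\sqrt m$. Any prediction that uses $X_t$ is at least $y/\ell$. By (10), no validation point has $X_t$ among its $\hat k$ neighbors in dimension $\hat d$. For $d<d_1$, however, $X_t$ is the first neighbor of the validation point in the third condition, because their projections coincide and $X_t$ wins the tie. Hence $\hat d\ge d_1$.

In dimension $\hat d$, the first neighbor of each ordinary validation point lies in the star and is not $X_t$, so it has response $0$. With (P1) and (P3), this gives $\hat L(1,\hat d)\le aT/16$. The penalty does not depend on $k$, so $\hat L(\hat k,\hat d)\le aT/16$. By (P4), $\hat k<8a\ell=8s$.

Let $d_j\le\hat d<d_{j+1}$. At least half of the $2\ell$ groups of block $j$ hold no training point. Their points with $\xi_{j+1}=0$ have mass at least $w\beta/4$. By (G1), they all have $X_t$ as first neighbor, so the prediction there is at least $y/(8s)$. Summing over $t$,
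$$\mathbb E\|\hat f_{n_s}-f_\rho\|_\rho^2\ge\frac Q2\cdot\frac{a_0}3\cdot\frac{w\beta}4\cdot\frac{y^2}{64s^2}\ge s .\qquad\square$$

**Proof of Theorem 2.2 (b)** Admissibility implies that $D_\lambda(K\sqrt m)\to\infty$ and $\ln D_\lambda(K\sqrt m)=o(m)$ for every $K>0$.

Suppose (4) fails. A diagonal choice gives a sequence of sample sizes and numbers $\varepsilon\to0$ along which $D=D_\lambda(\varepsilon\sqrt m)$ and $\kappa=1$ satisfy the hypotheses of Lemma 3.4. Since $\mathrm{pen}(d)\le\varepsilon$ for $d\le D$, the estimator satisfies (9). It therefore fails to converge in probability for some $\rho\in\mathcal P_p$.

Conversely, assume (4) and let $\rho\in\mathcal P_p$. Take the pair of Lemma 3.2 with $\eta\le1$. We have $\mathrm{pen}(\hat d)\le\hat L(k_*,d_*)+\mathrm{pen}(d_*)$. For $K>0$ and large $n$, Markov's inequality gives
$$\mathbb P\{\hat d>D_\lambda(K\sqrt m)\}\le(\mathbb EY^2+3)/K .$$
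Off this event, the derivation of (6) applies with $D=D_\lambda(K\sqrt m)$ and $z=K$. So, except on a further event of probability at most $e^{-K}$,
$$\mathrm{pen}(\hat d)\le(\|r_*\|_m+\delta)^2+\mathrm{pen}(d_*).$$
The expectation of the right side has upper limit at most $C(\eta+\tau_2(M)^2)$. As $\eta$, $M$ and $K$ are arbitrary, $\mathrm{pen}(\hat d)\to0$ in probability.

With probability tending to one, therefore, $(\hat d,\hat k)$ minimizes the penalized criterion over the finite set $d\le D_\lambda(\varepsilon\sqrt m)$, $k\le\ell$, where $\varepsilon$ is given by (4). For this set $\Lambda_p$ is bounded. By Proposition 2.1 and Lemma 3.2, every measurable minimizer over it is consistent in mean. Hence $\|\hat f_n-f_\rho\|_\rho\to0$ in probability. $\square$
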